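\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\CC{\mathbb{C}}
\newcommand\dd{\mathrm{d}}
\newcommand\cA{\mathcal{A}}
\newcommand\uu{\mathbf{u}}
\newcommand\stdl{STd$\mathcal{L}$}
\newcommand\dl{d$\mathcal{L}$}
\newcommand\alin{\alpha_{\mathrm{lin}}}
\newcommand\ain{\alpha_{\mathrm{in}}}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\rk{rk}

\title{The Cost of Exactly Reducing Signal Temporal Logic Specifications of Hybrid Systems to Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal properties of hybrid systems are commonly verified by adding variables until the property becomes a safety property. In this paper, we ask when this can be done for nested signal temporal logic (STL), with a safety formula that holds in exactly the same initial states. Suppose that the time bounds are integer multiples of a fixed unit and that the formula looks $H$ units ahead. We show that $O(dH)$ variables suffice for a program with $d$ variables, even with punctual intervals and no bound on variability. The linear dependence on $H$ is optimal among programs with linear differential equations. It is also optimal among all polynomial programs if read-only parameters outside differential equations are not counted.

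When time bounds are terms, as in signal temporal dynamic logic, there may be no reduction at all. We give one program, whose only differential equations are $c'=1$ and $u'=u$, and one specification with two temporal operators, for which no Boolean combination of safety formulas with differentially algebraic flows is equivalent. Such flows include all linear and all elementary ones. For programs that read an input table in assignments, we prove the same impossibility against arbitrary polynomial differential equations. For programs built from clocks and one linear plant, a reduction with differentially algebraic flows always exists if and only if the plant's matrix is nilpotent.
\end{abstract}

\section{Introduction}\label{sec:intro}

The controller of a physical plant must meet deadlines as well as avoid bad states. Signal temporal logic (STL)~\cite{MN04} is a standard language for such requirements. Verification methods for hybrid systems, however, are strongest for \emph{safety}. Invariants and reachability analysis establish formulas $[\beta]\psi$ of differential dynamic logic (\dl)~\cite{Platzer08}, which say that every execution of the hybrid program $\beta$ ends in a state satisfying an arithmetic condition $\psi$. The usual way to verify a temporal requirement is therefore to enlarge the system until the requirement becomes a safety property.

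Ahmad and Jeannin~\cite{AJ21} follow this approach in signal temporal dynamic logic (\stdl), whose rules use an added clock to remove temporal operators. Their time bounds may be terms, so one proof can cover all values of a deadline. Their operators cannot be nested, and they leave nesting to future work. Automata constructions handle nesting when all intervals are constant and non-punctual~\cite{AFH96,YLB26}.

Beyond these cases, the limitations of timed automata do not tell us whether a reduction exists. A reduction need not watch the system as it runs. It may guess the future, rerun the system, simulate a Turing machine, compute exactly with real numbers, and introduce new differential equations. We allow all of this, and ask when the statement $[\alpha]\varphi$ that a program $\alpha$ satisfies a nested STL formula $\varphi$ is equivalent to a safety formula. We measure a safety formula by its \emph{dimension}, the number of variables that are assigned or occur in a differential equation.

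Our contributions are the following:
\begin{itemize}
\item We \emph{fold} a program of dimension $d$ into a safety formula of dimension at most $2d(H+1)+4$, for any STL formula whose bounds are multiples of a constant unit and whose horizon is $H$ units (Theorem~\ref{thm:fold}). Linear dynamics stay linear.
\item We prove that dimension $\Omega(H)$ is necessary. For reductions with linear dynamics, this holds for one fixed linear program (Theorem~\ref{thm:linear}). For reductions with arbitrary polynomial dynamics, it holds for programs of fixed dimension with $O(H)$ read-only parameters (Theorem~\ref{thm:general}).
\item We prove that, with terms as bounds, a formula of the shape $\lozenge_{[0,T]}(\chi\wedge\square_{[a,b]}\chi')$ can make the reduction impossible. For a fixed linear program, no Boolean combination of safety formulas with differentially algebraic flows is equivalent (Theorem~\ref{thm:linear}). For a fixed program that reads an input table, none with polynomial differential equations of any kind is equivalent (Theorem~\ref{thm:general}).
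\item We locate the boundary for linear plants. All specifications of all programs built from $v'=Bv$ and clocks reduce to safety with differentially algebraic flows exactly when $B$ is nilpotent (Corollary~\ref{cor:dichotomy}).
\end{itemize}

The lower bounds concern exact equivalence, which is what equivalence rules in a calculus provide. They do not exclude approximate reductions, reductions that preserve only validity, or translations that alternate boxes and diamonds. In particular, they do not contradict the relative completeness conjecture of~\cite{AJ21}.

Section~\ref{sec:example} describes a running example, and Section~\ref{sec:logic} defines the logic. Section~\ref{sec:upper} gives the reductions, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:future} and~\ref{sec:related} discuss future and related work, and Section~\ref{sec:conclusion} concludes.

\section{Motivation and Running Example}\label{sec:example}

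Consider a transmitter that works through $n$ frames of $n$ slots each. In every slot it emits one pulse, at an offset of its choice. A bounded response property says that each pulse is answered by a pulse about one frame later. The transmitter has only a few registers and cannot remember the $n$ offsets of a frame. Yet the response property, together with one checksum, forces all frames to use the same offsets. The specification thus supplies a memory of $n$ real numbers.

The transmitter can check one equation in these numbers during each frame. Whether it has a trace with the response property then depends on whether a system of $n$ equations in $n$ unknowns has a solution. If the equations are polynomial, the unknowns can be eliminated and the memory is not needed. A plant as simple as $u'=u$, however, makes the equations transcendental. We will show that the unknowns of a suitable system cannot then be handled a few at a time, however long the computation runs.

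\section{Nested Signal Temporal Dynamic Logic}\label{sec:logic}

This section extends the trace formulas of~\cite{AJ21} by nesting and until. We take first-order formulas as atoms.

\subsection{Hybrid Programs}

Terms $\theta$ are polynomials with rational coefficients. Conditions $\chi,\psi$ are formulas of real arithmetic, which we may take to be quantifier-free. Programs are given by
\[
\alpha,\beta ::= x:=\theta \mid x:=* \mid\ ?\chi \mid \{x'=\theta\ \&\ \chi\} \mid \alpha\cup\beta \mid \alpha;\beta \mid \alpha^* .
\]
They have their usual meaning~\cite{Platzer08}. The command $x:=*$ assigns an arbitrary real, and $x'=\theta$ may be a system of equations, which is followed for any duration while $\chi$ holds.

A program \emph{with input} may also use assignments $x:=\mathsf{in}(\theta)$, where $\mathsf{in}$ is an uninterpreted function symbol that occurs nowhere else. An equivalence must then hold for every interpretation of $\mathsf{in}$. Programs have no input unless we say so.

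\begin{definition}[Dimension and order]
A variable is \emph{dynamic} in a program if it is assigned or occurs on either side of an equation $x'=\theta$. The other variables are \emph{parameters}. The \emph{dimension} of the program is the number of its dynamic variables.

Let $\Phi(t,s)$ be the flow of a differential equation, where $s$ lists the variables occurring in it. The \emph{order} of the equation is the transcendence degree over $\Q$ of the field generated by $t$, $s$, the components of $\Phi$, and all their partial derivatives. The flow is \emph{differentially algebraic} if the order is finite. The order of a program is the largest order of its differential equations, or $0$ if it has none.
\end{definition}

Flows are analytic on connected open sets, so these fields are well defined. Every flow that is an elementary function of $(t,s)$ has finite order. We call a program \emph{linear} if the right-hand sides of its differential equations have degree at most one; its assignments and conditions are unrestricted. A linear program of dimension $d$ has order at most $2d+1$. Indeed, each flow is a polynomial, with algebraic coefficients, in $t$, $s$, and at most $d$ functions $e^{\lambda t}$ with $\lambda$ algebraic.

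\subsubsection{Running Example: The Transmitter}

The transmitter reads the number of frames from $\nu$, and also reads $y$ and $\varepsilon$. A slot lasts two time units, and $p=1$ signals a pulse.
\begin{align*}
\alpha \equiv{}& j:=0;\ b:=1;\ r:=0;\ (r:=r+1\cup r:=r-1\cup r:=r/2)^*;\\
 &\mathsf{frame}^*;\ ?(j=\nu);\ \{c'=1\}\\[1ex]
\mathsf{frame}\equiv{}& ?(j<\nu);\ j:=j+1;\ \mathsf{load};\ l:=0;\ \mathit{num}:=0;\ \mathit{den}:=1;\ \mathit{sum}:=0;\\
 &\mathsf{slot}^*;\ ?\big(l=\nu\wedge(\mathit{own}-b)\cdot\mathit{den}=\varepsilon\cdot\mathit{num}\big);\\
 &?\big((j=1\wedge y=\mathit{own}+r)\vee(j>1\wedge\mathit{sum}=\mathit{prev})\big);\ \mathit{prev}:=\mathit{sum}\\[1ex]
\mathsf{slot}\equiv{}& ?(l<\nu);\ l:=l+1;\ c:=0;\ \{c'=1\ \&\ c<1\};\ ?(c>0);\\
 &z:=c;\ p:=1;\ p:=0;\ \mathsf{eval};\ \mathit{sum}:=\mathit{sum}+z;\\
 &\mathit{num}:=(j+l)\cdot\mathit{num}+u\cdot\mathit{den};\ \mathit{den}:=(j+l)\cdot\mathit{den};\\
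 &\big(?(l\ne j)\cup(?(l=j);\mathit{own}:=z)\big);\ \{c'=1\ \&\ c\le2\};\ ?(c=2)
\end{align*}
In frame $j$, the subprogram $\mathsf{load}$ sets $b$ to a value $b_j(x)$, where $x=(x_1,\dots,x_m)$. The subprogram $\mathsf{eval}$ sets $u$ to $h(z)$, for an entire function $h$, and advances $c$ by at most $1$. We use three instances.
\begin{itemize}
\item The linear program $\alin$ has $\mathsf{load}\equiv b:=b\cdot x$ and
\[
\mathsf{eval}\equiv u:=1;\ \{c'=1,u'=u\ \&\ c\le2z\};\ ?(c=2z).
\]
Here $m=1$, $b_j(x)=x^j$ and $h=\exp$. The dimension is $13$.
\item The program $\alpha_n$ has $\mathsf{load}\equiv\bigcup_{k=1}^n(?(j=k);b:=x_k)$ and
\begin{align*}
\mathsf{eval}\equiv{}& u:=0;\ v_1:=1;\ v_2:=1;\\
&\{c'=1,\ v_1'=v_1,\ v_2'=(v_1-z)v_2,\ u'=v_2\ \&\ c\le z+1\};\ ?(c=z+1).
\end{align*}
Here $m=n$, $b_j(x)=x_j$, the dimension is $15$, and
\begin{equation}\label{eq:bell}
h(z)=\int_0^1\exp(e^t-1-zt)\,dt .
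\end{equation}
\item The program $\ain$ has the same $\mathsf{eval}$ as $\alpha_n$, and $\mathsf{load}\equiv b:=\mathsf{in}(j)$.
\end{itemize}

\subsection{Trace Formulas and Safety Formulas}

As in~\cite{AJ21}, a \emph{trace} consists of finitely many discrete steps and continuous evolutions. It terminates, or ends in an error at a failed test or evolution domain, or ends with an infinite evolution. Discrete steps take no time, and the \emph{length} of a trace is its duration. Its \emph{positions} are the occurrences of states along it, in their order of occurrence. Several positions may have the same time. The error marker is not a position.

\begin{definition}[Trace formulas]
Trace formulas are given by
\[
\varphi ::= \chi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathcal U_{[a,b]}\,\varphi ,
\]
where the terms $a,b$ are evaluated in the first state of the trace. An atom $\chi$ is evaluated in the state at the current position. The formula $\varphi_1\,\mathcal U_{[a,b]}\,\varphi_2$ holds at $q$ if there is a position $q'\ge q$ such that $\mathrm{time}(q')-\mathrm{time}(q)\in[a,b]$, $\varphi_2$ holds at $q'$, and $\varphi_1$ holds on $[q,q')$. We write $\lozenge_{[a,b]}\varphi$ for $\mathsf{true}\,\mathcal U_{[a,b]}\,\varphi$, and $\square_{[a,b]}\varphi$ for $\neg\lozenge_{[a,b]}\neg\varphi$.

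The \emph{horizon} $\|\varphi\|$ is $0$ for atoms and the maximum over the arguments for Boolean connectives. For until it is $\max(b,0)+\max(\|\varphi_1\|,\|\varphi_2\|)$.
\end{definition}

\begin{definition}[Temporal and safety formulas]
Let $\varphi$ contain a temporal operator. A state satisfies $[\alpha]\varphi$ if every trace of $\alpha$ from that state of length at least $\|\varphi\|$ satisfies $\varphi$ at its first position. A \emph{safety formula} $[\beta]\psi$ holds in a state if every terminating trace of $\beta$ from that state ends in a state satisfying the condition $\psi$. Its dimension and order are those of $\beta$. Formulas are \emph{equivalent} if they hold in the same states.
\end{definition}

The length condition is that of~\cite{AJ21}. Every safety formula has the form $[\beta]\mathsf{false}$ after appending a test. Moreover, any formula built from conditions by $\wedge$, $\vee$, $\forall$ and non-temporal boxes is equivalent to a safety formula with the same differential equations, up to renaming. Conjunction becomes choice, $\forall x$ becomes $x:=*$, nested boxes become composition, and disjunction becomes composition on separate copies of the variables. Boolean combinations of safety formulas include the reachability formulas $\langle\beta\rangle\psi$ as well.

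\subsubsection{Running Example: The Transmitter}

The specification says that some pulse is not answered:
\begin{align*}
\varphi_*&\equiv\lozenge_{[0,2\nu^2]}\big(p=1\wedge j<\nu\wedge\square_{[2\nu,\,2\nu+1]}\,p=0\big),\\
\varphi_n&\equiv\lozenge_{[0,2n^2]}\big(p=1\wedge j<\nu\wedge\square_{[2n,\,2n]}\,p=0\big).
\end{align*}
The formula $\varphi_*$ is fixed, and its intervals are non-punctual when $\nu\ge1$. For an integer $n\ge1$, the formula $\varphi_n$ has constant bounds, and its horizon is $n+1$ units of length $2n$.

Let $J=(\frac14,\frac12)^m$, and let $A$ be the $n\times n$ matrix with entries $1/(j+l)$. By Cauchy's determinant formula, every minor of $A$ is nonzero. Consider the system
\begin{equation}\label{eq:system}
z_j=b_j(x)+\varepsilon\sum_{l=1}^nA_{jl}\,h(z_l)\qquad(j=1,\dots,n).
\end{equation}
For $x\in J$ we have $4^{-n}\le b_j(x)\le\frac12$. For all small $|\varepsilon|$, uniformly in $x$, the right-hand side is therefore a contraction of $[0,1]^n$ into $(0,1)^n$. Its unique fixed point $z(x)$ is analytic in $(x,\varepsilon)$ and equals $b(x)$ at $\varepsilon=0$. We fix a sufficiently small rational $\varepsilon>0$, depending on $n$, and put $f=z_1$.

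\begin{lemma}[Violations of the specification]\label{lem:violation}
Let $\varphi$ be $\varphi_*$ or $\varphi_n$. Consider an initial state with $\nu=n$, with $\varepsilon$ as above, with $x\in J$ and $y\in\R$, and with all other variables $0$. Then $[\alpha]\varphi$ is false in this state if and only if $y-f(x)$ is a dyadic rational.
\end{lemma}

\begin{proof}
At most $n^2$ slots are started and each lasts at most $2$. Error traces thus have length at most $2n^2<\|\varphi\|$. Hence the traces that count are those that pass every test and then stay long enough in the final evolution. On such a trace, slot $l$ of frame $j$ has one pulse, at an offset $z_{jl}\in(0,1)$.

($\rightarrow$) Suppose that such a trace violates $\varphi$. For $j<n$, the response interval of the pulse $(j,l)$ starts at offset $z_{jl}$ of slot $l$ in frame $j+1$, and ends inside that slot. It contains a pulse, so $z_{j+1,l}\ge z_{jl}$. The test $\mathit{sum}=\mathit{prev}$ forces equality for every $l$. The test on $\mathit{own}-b$ in frame $j$ is then equation $j$ of~\eqref{eq:system}. The offsets are therefore $z(x)$, and $y=f(x)+r$ with $r$ dyadic.

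($\leftarrow$) The first loop can produce any dyadic $r$. With the offsets $z(x)$ in every frame, all tests can be passed, and every pulse before the last frame is repeated exactly $2n$ time units later.
\end{proof}

\section{Reducing Temporal Formulas to Safety}\label{sec:upper}

We represent a program by its \emph{control graph}. The edges carry assignments and tests. An evolution $\{x'=\theta\ \&\ \chi\}$ becomes a test $?\chi$ followed by a location that carries the equation and its domain. To account for errors, each test $?\chi$ gets a companion edge $?\neg\chi$ to the exit. A \emph{run} leads from the entry to the exit by edges and by flow steps of positive duration. It has an initial position, one position after each edge, and one for each time in $(0,t]$ of a flow step of duration $t$.

Runs are the finite traces, up to finite repetitions of a position with the same time and state. By induction on formulas, such repetitions do not affect satisfaction. Any trace can be stopped during a flow and completed to a run in zero time. Since the truth of $\varphi$ depends only on the positions with time at most $\|\varphi\|$, it suffices to consider runs.

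\subsection{Folding Hybrid Programs}

\begin{theorem}\label{thm:fold}
Let $\alpha$ have dimension $d$, with or without input. Let the bounds of $\varphi$ be nonnegative integer multiples of a rational $\Delta>0$, and let $\|\varphi\|=H\Delta$. One can compute a safety formula equivalent to $[\alpha]\varphi$ of dimension at most $2d(H+1)+4$. It is linear if $\alpha$ is linear, and has finite order if $\alpha$ does.
\end{theorem}

We measure time in units of $\Delta$. Longer runs can be stopped at time $H+\frac12$, so only runs of length in $[H,H+1)$ matter. The idea is to simulate the $H+1$ \emph{windows} $[j,j+1)$ of such a run simultaneously. We first adapt the stacking argument of Ouaknine, Rabinovich and Worrell~\cite{ORW09} to runs.

Choose $0=\tau_0<\dots<\tau_k=1$ such that all steps begin and end at times $j+\tau_i$, and all atoms are constant on the intervals $(j+\tau_i,j+\tau_{i+1})$. This is possible because flows are analytic. For $i<k$, each position with time $j+\tau_i$ is a \emph{cell} of window $j$ and \emph{phase} $2i$. Each interval $(j+\tau_i,j+\tau_{i+1})$ of the run is a cell of window $j$ and phase $2i+1$.

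The \emph{word} of the run lists the cells by phase, and within a phase in their order in the run. A separator follows each phase. The letter of a cell gives its window, the parity of its phase, and its true atoms.

\begin{lemma}[Regularity of folded runs]\label{lem:regular}
One can compute a finite automaton that accepts the word of a run, for any such choice of the $\tau_i$, if and only if the run violates $\varphi$.
\end{lemma}

\begin{proof}
We show by induction that each subformula is constant on every cell, and that the cells where it holds are defined by a fixed first-order formula over words. The lemma then follows from B\"uchi's theorem~\cite{Buchi60}. The order of cells in the run and the order of their phases are first-order definable, so only until needs an argument.

Let $q$ lie in a cell $C$ of window $j$, and let $q'\ge q$ range over a cell $C'$ of window $j'$. The number
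\[
\mathrm{time}(q')-\mathrm{time}(q)-(j'-j)
\]
lies in $(-1,1)$. It is positive if $C'$ has a later phase than $C$, negative if it has an earlier one, and zero if the phases are equal and even. If the phases are equal and odd, it takes all three signs, except that it is not negative when $C=C'$. Since the bounds are integers, this sign and $j'-j$ decide whether the time constraint holds.

The set $[q,q')$ meets the cells from $C$ up to but excluding $C'$. It also meets $C'$ exactly when $C'$ is an interval and $q'\neq q$. None of this depends on the choice of $q$ in $C$, and all of it is first-order definable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
For each $j\le H$, the folded program $\beta$ has a start copy $\bar s^j$ and a working copy $s^j$ of the dynamic variables. The original variables serve as $\bar s^0$, and parameters are shared. There are also variables $c,c_0,c_1$, and one variable for finite control. The control stores start and current locations of the copies and the state of the automaton of Lemma~\ref{lem:regular}. To \emph{emit} a letter means to update that state.

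First, $\beta$ guesses start states and locations for copies $1,\dots,H$. Copy $0$ starts at the entry. It sets $s^j:=\bar s^j$ and $c:=0$, and repeats two phases while $c<1$.
\begin{itemize}
\item \emph{Even phase.} In increasing order of $j$, each active copy emits the letter of its current state. It then follows finitely many edges, emitting a letter after each. A copy that reaches the exit becomes inactive. A separator is emitted.
\item \emph{Odd phase.} Each active copy must be at a location with an equation $s'=\theta_j$ and a domain $\chi_j$. The program guesses a conjunction $\psi_j$ fixing the truth values of the atoms for each active copy, and emits these letters and a separator. It then executes
\begin{align*}
&c_0:=c;\ c_1:=*;\ ?(c<c_1\le1);\\
&\Big\{c'=1,\ (s^j)'=\theta_j(s^j)\ \ \&\ \bigwedge_j\big(\chi_j(s^j)\wedge(c_0<c<c_1\to\psi_j(s^j))\big)\Big\};\ ?(c=c_1),
\end{align*}
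where $j$ ranges over the active copies.
\end{itemize}
Finally, $\beta$ tests that copy $H$ alone is inactive, that each copy $j<H$ has ended in the start state and location of copy $j+1$, and that the automaton accepts.

If $\beta$ terminates, the final test ensures that the pieces followed by the copies join into one run of length in $[H,H+1)$. The emitted word is its word, so the run violates $\varphi$. Conversely, a violating run of such a length, together with a choice of the $\tau_i$, supplies guesses with which $\beta$ terminates. Hence $[\alpha]\varphi$ is equivalent to $[\beta]\mathsf{false}$. Each differential equation of $\beta$ consists of a clock and disjoint copies of equations of $\alpha$, which proves the last assertion.
\end{proof}

\subsubsection{Running Example: The Transmitter}

For $\varphi_n$, folding runs all frames side by side, so that a pulse and its answer occur simultaneously. The resulting safety formula has dimension $O(n)$. The construction does not apply to $\varphi_*$, where the number of frames depends on the initial state.

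\subsection{Programs with Polynomial Flows}

When flows are polynomial, terms as bounds cause no difficulty. The following is an application of Michaux's constant-space argument for machines over the reals~\cite{Michaux89}.

\begin{lemma}[Polynomial flows]\label{lem:poly}
If every flow of $\alpha$ is a polynomial map, then every formula $[\alpha]\varphi$ is equivalent to a safety formula without differential equations, whose dimension is bounded by an absolute constant.
\end{lemma}

\begin{proof}
The flows have rational coefficients, by their Taylor expansions. Fix a finite sequence of edges and flow steps. A formula of real arithmetic in the initial state says that some run along this sequence is long enough and violates $\varphi$. By quantifier elimination, the states violating $[\alpha]\varphi$ are therefore the union of a computable list of sets, each given by finitely many sign conditions on integer polynomials.

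The program $\beta$ guesses an index in this list. It simulates a machine with a fixed number of counters that outputs the corresponding conditions one symbol at a time. One further variable accumulates the current monomial and another the current polynomial, whose sign is then tested. The original variables are only read. Thus $[\beta]\mathsf{false}$ is as required.
\end{proof}

\section{Optimality and Impossibility of the Reduction}\label{sec:lower}

This section proves our two lower bounds.

\begin{theorem}\label{thm:linear}
The formula $[\alin]\varphi_*$ is not equivalent to any Boolean combination of safety formulas of finite order. If $[\alin]\varphi_n$ is equivalent to a Boolean combination of safety formulas of dimension at most $d$ and order at most $w$, then $n<6(d+1)+2w$. If these formulas are linear, then $n<10d+8$.
\end{theorem}

\begin{theorem}\label{thm:general}
Allow arbitrary polynomial differential equations. The formula $[\ain]\varphi_*$ is not equivalent to any Boolean combination of safety formulas with input. If $[\alpha_n]\varphi_n$ is equivalent to a Boolean combination of safety formulas of dimension at most $d$, then $n<4(d+1)$.
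\end{theorem}

Both proofs follow one plan. We choose an execution in which each prefix is locally determined by its two ends. We then measure, by a space of differentials, how much of the solution of~\eqref{eq:system} a prefix has determined. The measure starts at zero, ends above $n/2$, and grows little in each step. But a prefix that has determined an intermediate amount needs many variables to pass its result on.

\subsection{Deforming Executions}

Fix a program $\beta$ of dimension $d$, and fix rational initial values for all variables except $x=(x_1,\dots,x_m)$ and $y$. Let $V_\beta\subseteq\R^{m+1}$ be the set of initial values $(x,y)$ from which $\beta$ can terminate.

We record a terminating execution by its sequence of $L$ atomic commands and the point
\[
\rho=(x,y,s_0,t_1,s_1,\dots,t_L,s_L).
\]
Here $s_i\in\R^d$ gives the dynamic variables after step $i$, and $t_i$ is the duration of that step. We allow an evolution to be split into consecutive steps. The execution is \emph{clean} if, in each flow step, each polynomial of the evolution domain vanishes either identically or at no time in $(0,t_i)$. By analyticity, every execution can be made clean by splitting.

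Let $\rho_i$ be the prefix of $\rho$ ending with $s_i$. Let $\cA_i$ be the $\Q$-algebra generated by the coordinates of this prefix and, for each flow step $k\le i$, by the components of its flow and all their partial derivatives at $(t_k,s_{k-1})$. This is a countable algebra of analytic functions on an open set. It depends only on the commands and is closed under partial derivatives.

Let $I_i$ consist of the functions in $\cA_i$ that vanish at $\rho_i$. Choose $G_1,\dots,G_e\in I_i$ whose gradients at $\rho_i$ form a basis of the span of all gradients of $I_i$ there. The points where $G_1,\dots,G_e$ vanish with independent gradients form an analytic manifold. Let $M_i$ be its connected component through $\rho_i$. Only countably many such manifolds arise from $\beta$. The next lemma is a standard argument from the model theory of analytic functions; compare~\cite{Wilkie96}.

\begin{lemma}[Persistence of equations]\label{lem:locus}
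Every $G\in I_i$ vanishes on $M_i$. Every map on $M_i$ with components in $\cA_i$ has constant rank near $\rho_i$.
\end{lemma}

\begin{proof}
Cramer's rule gives vector fields $X_a$ with coefficients in $\cA_i$ that form a frame of $M_i$ near $\rho_i$. If $G\in I_i$, then $X_aG$ lies in $\cA_i$ and vanishes at $\rho_i$, so it lies in $I_i$. By induction, all derivatives of $G$ along $M_i$ vanish at $\rho_i$. Hence $G=0$ on $M_i$. For a map with components $\pi_b\in\cA_i$, apply this to the minors of the matrix $(X_a\pi_b)$.
\end{proof}

\begin{lemma}[Persistence of executions]\label{lem:persist}
Every point of $M_i$ close to $\rho_i$ is a clean execution of the first $i$ commands, starting from its own values of $(x,y)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:locus} and continuity, each element of $\cA_i$ has constant sign on $M_i$ near $\rho_i$. This covers the initial state, assignments, tests, durations, the endpoint of each flow, and its domain at both endpoints.

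It remains to treat a polynomial $P$ of the domain during a step $k$ with $t_k>0$. For $\lambda\in[0,1]$, let $G(\lambda,\cdot)$ be its value at time $\lambda t_k$ of the step. All $\lambda$-derivatives of $G$ at $\lambda=0$ and at $\lambda=1$ belong to $\cA_i$. If $G(\cdot,\rho_i)$ is zero, these derivatives lie in $I_i$, so $G$ remains zero on $M_i$. Otherwise, let $a$ and $b$ be its orders of vanishing at $0$ and $1$. The vanishing derivatives again persist, so near $\rho_i$ on $M_i$ we have $G=\lambda^a(1-\lambda)^b\tilde G$ with $\tilde G$ continuous. By cleanness, $\tilde G(\cdot,\rho_i)$ has no zero on $[0,1]$. By compactness, $\tilde G$ keeps its sign at nearby points.
\end{proof}

\begin{lemma}[Rigid executions]\label{lem:rigid}
From every point of $V_\beta$ there is a clean execution such that, for every $i$, the map $(x,y,s_i)$ on $M_i$ is an immersion at $\rho_i$.
\end{lemma}

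\begin{proof}
Take a clean execution from the point. Among all clean executions with the same commands and the same $(x,y)$, choose one with the most rational coordinates.

Suppose that $(x,y,s_i)$ is not an immersion. It has constant rank, so its fiber in $M_i$ contains a regular curve through $\rho_i$. Each rational coordinate is constant on this curve, since its difference from its value lies in $I_i$. Some other coordinate varies, and is rational at points arbitrarily close to $\rho_i$. By Lemma~\ref{lem:persist}, such a point is a clean prefix. It has the same $(x,y,s_i)$, so we can append the remaining steps unchanged. This gives an execution with more rational coordinates, a contradiction.
\end{proof}

\subsection{Differentials of Executions}

Fix $x^\circ\in J$, and let $K$ be the field of germs of meromorphic functions at $x^\circ$ in $\CC^m$. Let $\Omega$ be the $K$-vector space of K\"ahler differentials of $K$ over $\CC(x)$; in particular $\dd x_i=0$. For a field $\CC(x)\subseteq F\subseteq K$, let $\Omega(F)$ be the $K$-span of $\dd F$. We use two standard facts~\cite[Section~1]{Rosenlicht76}.
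\begin{itemize}
\item Elements of $K$ are algebraically independent over $F$ if and only if their differentials are linearly independent in $\Omega/\Omega(F)=\Omega_{K/F}$.
\item Each $\partial_i=\partial/\partial x_i$ induces an additive map $\nabla_i$ on $\Omega$ with $\nabla_i(a\,\dd b)=(\partial_ia)\,\dd b+a\,\dd(\partial_ib)$.
\end{itemize}
For $\delta=\sum c_i\partial_i$ with $c_i\in K$, put $\nabla_\delta=\sum c_i\nabla_i$. A subspace is \emph{invariant} if every $\nabla_i$ maps it into itself.

Let $\uu=(u_1,\dots,u_q)$ be analytic germs, and let $G$ be analytic near $\uu(x^\circ)$, with partial derivatives $G_{,k}$. The algebraic differential $\dd$ need not obey the chain rule for $G$. The discrepancy is
\[
\vartheta(G,\uu)=\dd(G(\uu))-\sum_kG_{,k}(\uu)\,\dd u_k .
\]
Expanding $\partial_i(G(\uu))$ and using the symmetry of second derivatives gives
\begin{equation}\label{eq:nabla}
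\nabla_\delta\,\vartheta(G,\uu)=\sum_k(\delta u_k)\,\vartheta(G_{,k},\uu).
\end{equation}

\begin{definition}[Chains]\label{def:chain}
Let $g\in K$, and allow $w=\infty$. A \emph{$(d,w)$-chain for $g$} consists of fields $\CC(x)\subseteq F_i\subseteq K$ and invariant subspaces $0=N_0\subseteq\dots\subseteq N_L$ such that:
\begin{enumerate}
\item[(a)] $N_i$ is a subspace of $\Omega(F_i)$ of codimension at most $d+1$;
\item[(b)] $N_i/N_{i-1}$ has dimension at most $w$, and is spanned by forms $\vartheta(G,\uu)$ for a single tuple $\uu$ of at most $d+1$ germs;
\item[(c)] $N_L=\Omega(F_L)$ and $\dd g\in N_L$.
\end{enumerate}
\end{definition}

\begin{lemma}[Executions yield chains]\label{lem:chain}
Let $\beta$ have dimension at most $d$ and order at most $w$, and let $g:J\to\R$ be analytic. For all $x^\circ\in J$ outside a null set, if $(x^\circ,g(x^\circ))$ is a non-interior point of $V_\beta$, then there is a $(d,w)$-chain for $g$ at $x^\circ$.
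\end{lemma}

\begin{proof}
Write $\pi$ for the projection to $(x,y)$. Fix a countable base of open sets in each of the countably many manifolds $M_L$. For each basic set $U$, discard the set $\{x\in J:(x,g(x))\in\pi(U)\}$ if it is null. The discarded points form a null set.

Let $x^\circ$ be a remaining point that satisfies the hypothesis, and choose $\rho$ by Lemma~\ref{lem:rigid}. The map $\pi$ on $M_L$ has constant rank near $\rho$. This rank is at most $m$, since otherwise Lemma~\ref{lem:persist} would make $\pi(\rho)$ an interior point of $V_\beta$. For a small basic neighborhood $U$ of $\rho$, the set $\pi(U)$ is thus an open subset of a connected analytic manifold $Y\subseteq J\times\R$ of dimension at most $m$. As $x^\circ$ was not discarded, the zeros of $y-g(x)$ on $Y$ have a non-null projection to $J$. Hence $\dim Y=m$ and $y=g(x)$ throughout $Y$.

It follows that $x$ is a submersion on $M_L$ at $\rho$. Complete $x$ to local coordinates $(x,e)$ on $M_L$, where $e$ is a list of coordinates of the execution. Holding $e$ constant gives an analytic family of executions $\gamma(x)$ with $\gamma(x^\circ)=\rho$ and $y$-coordinate $g(x)$. Let $F_i$ be generated over $\CC$ by the germs $G(\gamma)$, and let $N_i$ be spanned by the forms $\vartheta(G,\gamma)$, for $G\in\cA_i$. Then $N_i\subseteq\Omega(F_i)$, and $N_i$ is invariant by~\eqref{eq:nabla}.

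For (a), note that $\Omega(F_i)/N_i$ is spanned by the differentials of the coordinates $\gamma_k$ of the prefix. For $G\in I_i\subseteq I_L$ we have $G(\gamma)=0$, and hence $\sum_kG_{,k}(\gamma)\,\dd\gamma_k\in N_i$. By rigidity, the gradients of $I_i$ and of $x,y,s_i$ span the whole space at $\rho_i$. They therefore do so over $K$ along $\gamma$. Thus the quotient is spanned by $\dd y$ and the components of $\dd s_i$.

For (c), the same argument with $(x,e)$ shows that the last quotient is zero, since $\dd e=0$. Also $g\in F_L$.

For (b), the map $G\mapsto\vartheta(G,\gamma)$ satisfies the Leibniz rule and vanishes on coordinates. So $N_0=0$, and discrete steps add nothing. A flow step adds the forms $\vartheta(G,\uu)$, where $\uu=(t_i,s_{i-1})$ along $\gamma$ and $G$ ranges over the components of the flow and their derivatives. Polynomial relations over $\Q$ survive substitution. Hence these $G(\uu)$, together with the arguments of the flow, generate a field of transcendence degree at most $w$. The new forms lie in the span of its differentials.
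\end{proof}

\begin{lemma}[Reductions yield chains]\label{lem:boolean}
Suppose that, on the states of Lemma~\ref{lem:violation}, the formula $[\alpha]\varphi$ agrees with a Boolean combination of safety formulas of dimension at most $d$ and order at most $w$. Then there is a $(d,w)$-chain for $f$ at some point of $J$.
\end{lemma}

\begin{proof}
Write the safety formulas as $[\beta_k]\mathsf{false}$, and let $V_k=V_{\beta_k}$. Suppose that there is no chain for $f$. Then there is none for $f+r$ with $r\in\R$. By Lemma~\ref{lem:chain}, the non-interior points of each $V_k$ meet the graph of $f+r$ only over a null set.

The boundary of the interior of $V_k$ is nowhere dense. Choose an open box $O\subseteq J\times\R$ that avoids these finitely many boundaries. Each $V_k$ either contains $O$ or has no interior point in $O$. Choose a dyadic $r_0$ and a non-dyadic $r_1$ such that the graphs of $f+r_0$ and $f+r_1$ meet $O$. Each graph has a point in $O$ outside all the $V_k$ of the second kind. These two points belong to the same sets $V_k$, but $[\alpha]\varphi$ distinguishes them by Lemma~\ref{lem:violation}. This is a contradiction.
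\end{proof}

\subsection{Linear Differential Equations}

Let $m=1$ and $b_j(x)=x^j$. To cover all linear plants at once, let $h(z)=R(e^{\kappa z})$, where $R$ is a nonconstant Laurent polynomial, $\kappa\in\CC\setminus\{0\}$, and $h$ is real on $\R$. We use two published results.
\begin{itemize}
\item \emph{Ax's theorem}~\cite[Theorem~3]{Ax71}. If analytic germs $g_1,\dots,g_n$ are $\Q$-linearly independent modulo constants, then $\CC(g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})$ has transcendence degree at least $n+1$ over $\CC$.
\item \emph{The Ax--Rosenlicht lemma}~\cite[Proposition~4]{Rosenlicht76}. Let $c_1,\dots,c_k\in F$ be $\Q$-linearly independent, let $u_i\in K\setminus\{0\}$, and let $v\in K$. If $\sum c_i\,\dd u_i/u_i+\dd v=0$ in $\Omega_{K/F}$, then $v$ and all $u_i$ are algebraic over $F$.
\end{itemize}

The Wronskian of $z_1',\dots,z_n'$ at $x=\frac13$ is nonzero for $\varepsilon=0$, and hence for our small $\varepsilon$. So no nontrivial linear combination of the $z_j$ is constant on any subinterval of $J$. Put $\xi_j=e^{\kappa z_j}$. By~\eqref{eq:system}, each $z_j$ lies in $\CC(x,\xi)$. Ax's theorem therefore shows that $x,\xi_1,\dots,\xi_n$ are algebraically independent over $\CC$.

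The forms $\eta_j=\dd\xi_j/\xi_j$ are thus a basis of an $n$-dimensional subspace $E\subseteq\Omega$. The elements $\mu_j=\xi_jR'(\xi_j)$ are algebraically independent too, since $XR'(X)$ is not constant. In column notation, \eqref{eq:system} gives
\begin{equation}\label{eq:dz}
\dd z=\varepsilon A\diag(\mu)\,\eta .
\end{equation}
The forms $\omega_j=\eta_j-\kappa\,\dd z_j$ are another basis of $E$, because $\det(I-\kappa\varepsilon A\diag(\mu))$ is a polynomial in $\mu$ with constant term $1$. They satisfy $\nabla_1\omega_j=\dd(\xi_j'/\xi_j-\kappa z_j')=0$.

\begin{lemma}[Expansion]\label{lem:expand}
Let $\Lambda\subseteq\CC^n$ be a space of row vectors of dimension $k\le n/2$. The $K$-span of $\Lambda$ and $\Lambda A\diag(\mu)$ has dimension at least $4k/3$.
\end{lemma}

\begin{proof}
Put $\Lambda'=\Lambda A$, and write $\rk_T$ for the dimension of the projection to a set $T$ of coordinates. Specializing the independent elements $\mu_j$ cannot increase a rank. Setting them to $0$ on $T$ and to $1$ on its complement $T^c$ bounds the dimension below by $\rk_T\Lambda+\rk_{T^c}\Lambda'$.

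Choose $S$ with $|S|=k=\rk_S\Lambda$, and put $e=\rk_{S^c}\Lambda'$. The choice $T=S$ gives the bound $k+e$.

The vectors $c\in\Lambda$ for which $cA$ is supported on $S$ form a space of dimension $k-e$. No nonzero such $c$ is itself supported on $S$, because the submatrix of $A$ with rows $S$ and columns $S^c$ has rank $k$. Hence $\rk_{S^c}\Lambda\ge k-e$. Also $\rk_S\Lambda'\ge k-e$, so there is a set $S'$ with $|S'|=k=\rk_{S'}\Lambda'$ and $|S'\setminus S|\le e$. For $T=(S')^c$ we have $\rk_T\Lambda\ge k-2e$, which gives the bound $2k-2e$. Finally, $\max(k+e,\,2k-2e)\ge4k/3$.
\end{proof}

\begin{lemma}[Gap for exponentials]\label{lem:gap}
Let $N\subseteq\Omega(F)$ be invariant, of codimension at most $D$, and let $k=\dim(N\cap E)$. Then $k\le3D$ or $k>n/2$.
\end{lemma}

\begin{proof}
The space $N\cap E$ is invariant. Take its reduced row echelon basis with respect to $\omega$. Applying $\nabla_1$ to a basis vector differentiates its entries. The result lies in $N\cap E$ and has zero pivot entries, so it is zero. The entries are therefore constants, and the rows span a space $\Lambda\subseteq\CC^n$ of dimension $k$.

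Let $c\in\Lambda$. Write $c=\sum_ic_i\mathbf m_i$, with integer vectors $\mathbf m_i$ and $\Q$-linearly independent $c_i\in\CC$. Then
\[
c\cdot\omega=\sum_ic_i\,\frac{\dd(\xi^{\mathbf m_i})}{\xi^{\mathbf m_i}}-\dd(\kappa\,c\cdot z)\in\Omega(F).
\]
By the Ax--Rosenlicht lemma, $c\cdot z$ is algebraic over $F$. Thus both $c\cdot\dd z$ and $c\cdot\eta$ belong to $\Omega(F)$. By~\eqref{eq:dz}, the space $\Omega(F)\cap E$, written in the basis $\eta$, contains $\Lambda$ and $\Lambda A\diag(\mu)$. Its dimension is at most $k+D$. If $k\le n/2$, Lemma~\ref{lem:expand} gives $4k/3\le k+D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Suppose that $[\alin]\varphi_n$ or $[\alin]\varphi_*$ is equivalent to a Boolean combination with dimensions at most $d$ and orders at most $w<\infty$. Take a chain from Lemma~\ref{lem:boolean}, and put $k_i=\dim(N_i\cap E)$.

We have $k_0=0$. By~\eqref{eq:dz}, $\dd f=\dd z_1$ is a nonzero element of $E$, so $k_L>0$. Since $N_L=\Omega(F_L)$, Lemma~\ref{lem:gap} with $D=0$ gives $k_L>n/2$. Let $i$ be the first index with $k_i>n/2$. Then $k_{i-1}\le3(d+1)$ by (a) and Lemma~\ref{lem:gap}, and $k_i\le k_{i-1}+w$ by (b). Hence $n<6(d+1)+2w$. For linear formulas we may take $w=2d+1$. For $\varphi_*$, the inequality would hold for every $n$ with the same $d$ and $w$, which is impossible.
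\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $B$ be a rational square matrix. Consider the programs $\alpha$ in which each differential equation consists of clocks $c'=1$, possibly together with $v'=Bv$. Every formula $[\alpha]\varphi$ over these programs is equivalent to a safety formula of finite order if and only if $B$ is nilpotent.
\end{corollary}

\begin{proof}
If $B$ is nilpotent, the flows are polynomial and Lemma~\ref{lem:poly} applies.

Otherwise, let $\lambda\ne0$ be an eigenvalue. Choose a left eigenvector $\ell$ with algebraic entries and a standard basis vector $v_0$ with $\ell v_0=1$. Then $\ell e^{tB}v_0=e^{\lambda t}$. Let $Q(v)=|\ell v|^2$ if $\operatorname{Re}\lambda\ne0$, and $Q(v)=\operatorname{Re}(\ell v)$ otherwise. The coefficients of $Q$ are real algebraic, so $u=Q(v)$ is a condition of real arithmetic. In $\alin$, use
\[
\mathsf{eval}\equiv v:=v_0;\ \{c'=1,v'=Bv\ \&\ c\le2z\};\ ?(c=2z);\ u:=*;\ ?(u=Q(v)).
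\]
This computes $h(z)=e^{2z\operatorname{Re}\lambda}$ or $h(z)=\cos(z\operatorname{Im}\lambda)$. Both have the form $R(e^{\kappa z})$, so the proof of Theorem~\ref{thm:linear} applies.
\end{proof}

\subsection{Arbitrary Polynomial Differential Equations}

When the order is infinite, a single flow step may add infinitely many independent differentials. We use instead the fact that they all depend on the same $d+1$ arguments. Let $m=n$ and $b_j(x)=x_j$, and let $h$ be given by~\eqref{eq:bell}.

\begin{lemma}[A differentially transcendental flow]\label{lem:bell}
The function $h$ satisfies no nontrivial algebraic differential equation over $\CC(z)$.
\end{lemma}

\begin{proof}
The Bell numbers satisfy $\exp(e^t-1)=\sum_k\mathrm{Bell}_k\,t^k/k!$. By Watson's lemma, $h(z)$ has the asymptotic expansion $\sum_k\mathrm{Bell}_k\,z^{-k-1}$ as $z\to+\infty$. Applied under the integral sign, the same lemma shows that each derivative of $h$ has the termwise differentiated expansion. An algebraic differential equation for $h$ would therefore hold for this formal series. This contradicts Klazar's theorem~\cite{Klazar03} that $\sum_k\mathrm{Bell}_k\,X^k$ satisfies no nontrivial algebraic differential equation over $\CC(X)$.
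\end{proof}

For our small $\varepsilon$, the matrix $T=I-\varepsilon A\diag(h'(z))$ is invertible, and every minor of $\tilde A=T^{-1}A$ is nonzero. Since $x=z-\varepsilon Ah(z)$, the germs $z_1,\dots,z_n$ are local coordinates. Applying Lemma~\ref{lem:bell} to one coordinate at a time shows that all the germs $z_j$ and $h^{(k)}(z_j)$ are algebraically independent over $\CC$.

Put $\vartheta_{jk}=\vartheta(h^{(k)},z_j)$, and let $\vartheta_0$ be the column of the $\vartheta_{j0}$. In the differentials of $K$ over $\CC$, the forms $\dd z_j$ and $\vartheta_{jk}$ are independent, and $\dd x=T\,\dd z-\varepsilon A\vartheta_0$. The space $\Omega$ is obtained by setting $\dd x=0$. Hence the $\vartheta_{jk}$ remain independent in $\Omega$, where
\begin{equation}\label{eq:jets}
\dd z=\varepsilon\tilde A\,\vartheta_0,\qquad\nabla_\delta\vartheta_{jk}=(\delta z_j)\,\vartheta_{j,k+1}.
\end{equation}
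Let $W_j$ be the span of $\vartheta_{j0},\vartheta_{j1},\dots$. For an invariant subspace $N$, put $S(N)=\{j:N\cap W_j\ne0\}$.

\begin{lemma}[Isolating an unknown]\label{lem:isolate}
Let $N$ be invariant.
\begin{enumerate}
\item[(i)] Suppose that $\delta z_j\ne0$, and that some nonzero $\omega\in W_j$ is congruent modulo $N$ to a linear combination of forms annihilated by $\nabla_\delta$. Then $j\in S(N)$.
\item[(ii)] If $N$ contains an element of $\bigoplus_lW_l$ with a nonzero component in $W_j$, then $j\in S(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The forms $\nabla_\delta^k\omega$ lie in $W_j$. They are independent, since each application of $\nabla_\delta$ raises the highest index that occurs. Modulo $N$, they lie in the span of the finitely many annihilated forms. So some nonzero combination of them belongs to $N$.

(ii) Apply (i) with $\delta=\partial/\partial z_j$, for which $\nabla_\delta\vartheta_{lk}=0$ whenever $l\ne j$.
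\end{proof}

\begin{lemma}[Gap for the function $h$]\label{lem:gap2}
Let $N\subseteq\Omega(F)$ be invariant, of codimension at most $D$. Then $|S(N)|\le D$ or $|S(N)|>n/2$.
\end{lemma}

\begin{proof}
Put $S=S(N)$. We first show that $\dd z_j\in\Omega(F)+W_j$ for each $j\in S$. A nonzero element of $W_j\cap\Omega(F)$ shows that the entries of $\zeta=(z_j,h(z_j),h'(z_j),\dots)$ are algebraically dependent over $F$. Let $P\in F[Z,Y_0,Y_1,\dots]$ be nonzero with $P(\zeta)=0$, and define
\[
P^\sharp=\frac{\partial P}{\partial Z}+\sum_kY_{k+1}\frac{\partial P}{\partial Y_k}.
\]

Suppose that all of $P,P^\sharp,P^{\sharp\sharp},\dots$ vanish at $\zeta$. These identities hold on any connected neighborhood of $x^\circ$ on which $z_j$ and the finitely many coefficients of $P$ are defined. Choose a point $x^*$ there at which the coefficients are analytic and not all zero, and replace them by their values at $x^*$. This gives a nonzero polynomial $P_*$ over $\CC$. All derivatives of the entire function $t\mapsto P_*(t,h(t),h'(t),\dots)$ vanish at $z_j(x^*)$, contradicting Lemma~\ref{lem:bell}.

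Replacing $P$ by an iterate, we may thus assume that $P(\zeta)=0$ and $P^\sharp(\zeta)\ne0$. The claim now follows from
\[
0=\dd(P(\zeta))\equiv P^\sharp(\zeta)\,\dd z_j+\sum_k\frac{\partial P}{\partial Y_k}(\zeta)\,\vartheta_{jk}\pmod{\Omega(F)}.
\]

Suppose that $D<|S|\le n/2$. For $j\in S$, choose $\sigma_j\in\Omega(F)$ with $\sigma_j-\dd z_j\in W_j$. Some nontrivial combination $\sum_{j\in S}c_j\sigma_j$ lies in $N$. By~\eqref{eq:jets}, its component in $W_l$, for $l\notin S$, is $\varepsilon\sum_jc_j\tilde A_{jl}\,\vartheta_{l0}$. The submatrix of $\tilde A$ with rows $S$ and columns $S^c$ has rank $|S|$, so one of these components is nonzero. This contradicts Lemma~\ref{lem:isolate}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider a $(d,\infty)$-chain for $f$, and put $S_i=S(N_i)$. Then $S_0$ is empty. By~\eqref{eq:jets}, the form $\dd f=\dd z_1\in N_L$ has a nonzero component in every $W_l$. So $|S_L|=n$ by Lemma~\ref{lem:isolate}(ii).

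Let $j\in S_i\setminus S_{i-1}$, and let $\uu$ be the tuple from Definition~\ref{def:chain}(b). If $\delta\uu=0$, then $\nabla_\delta$ annihilates every $\vartheta(G,\uu)$ by~\eqref{eq:nabla}. Lemma~\ref{lem:isolate}(i), applied to $N_{i-1}$, then forces $\delta z_j=0$. So the gradient of $z_j$ lies in the $K$-span of the at most $d+1$ gradients of $\uu$. The gradients of $z_1,\dots,z_n$ are independent, and hence $|S_i\setminus S_{i-1}|\le d+1$.

At the first index with $|S_i|>n/2$, Lemma~\ref{lem:gap2} gives $|S_{i-1}|\le d+1$. Therefore $n<4(d+1)$. Together with Lemma~\ref{lem:boolean}, this proves the assertion about $\alpha_n$.

Now suppose that $[\ain]\varphi_*$ is equivalent to a Boolean combination of safety formulas with input, of dimension at most $d$. Given $n$, take fresh parameters $x_1,\dots,x_n$. Interpret $\mathsf{in}(k)$ as $x_k$ for $k=1,\dots,n$, and as $0$ elsewhere. Each lookup in the safety formulas becomes a finite case distinction, which does not change their dimension. Lemmas~\ref{lem:violation} and~\ref{lem:boolean} apply with $b_j(x)=x_j$. Thus $n<4(d+1)$ for every $n$, a contradiction.
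\end{proof}

\section{Future Work}\label{sec:future}

Three questions remain open.
\begin{itemize}
\item \textit{A fixed program without input, against arbitrary dynamics.} Theorem~\ref{thm:linear} restricts the order of the safety formulas, while Theorem~\ref{thm:general} uses an input table or a growing number of parameters. We conjecture that $[\alin]\varphi_*$ is not equivalent to any safety formula, but we have not proved this.
\item \textit{Dependence on the program.} Our bounds match in $H$ for programs of fixed dimension. We do not know whether the product $dH$ is necessary.
\item \textit{Implementing the folding.} We have not optimized the automaton of Lemma~\ref{lem:regular}. A direct construction would be needed before folding could be used efficiently in a prover or reachability tool.
\end{itemize}

\section{Related Work}\label{sec:related}

Jeannin and Platzer~\cite{JP14} extend \dl{} by a fragment of untimed temporal logic with nesting. Ahmad and Jeannin~\cite{AJ21} treat single STL operators with terms as bounds; our setting and question come from their work. Platzer~\cite{Platzer08} proves that all of \dl{} can be expressed in the first-order logic of differential equations. His proof codes finite sequences of reals by one real, using alternating quantifiers. Our lower bounds apply to formulas without such alternation. He also shows that auxiliary variables increase the deductive power of differential invariants~\cite{Platzer12}. That result concerns proofs in a given calculus, whereas ours concern what any safety formula can express. Abou El Wafa and Platzer~\cite{AP26} obtain completeness for robust reachability properties. Our examples use exact equalities and lie outside that fragment.

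Alur, Feder and Henzinger~\cite{AFH96} translate metric formulas with constant non-punctual intervals into timed automata. The device of copying data between time windows, which our transmitter uses, comes from undecidability proofs for punctual intervals such as theirs. For hybrid systems, Roehm et al.~\cite{Roehm16} check STL through sequences of reachable sets, and Bae and Lee~\cite{BL19} check it up to a bound on variability. The closest recent reduction is that of Yu, Lee and Bae~\cite{YLB26}, who reduce robust model checking of STL with constant non-punctual intervals to reachability. Theorem~\ref{thm:fold} is exact and allows punctual intervals. It combines the stacking of time windows of Ouaknine, Rabinovich and Worrell~\cite{ORW09} with self-composition~\cite{BDR04}, in the manner of the method of steps for delay equations.

Lower bounds on registers go back to the pebbling argument of Paterson and Hewitt~\cite{PH70} for uninterpreted program schemes. Ferr\`ere, Henzinger and Sara\c{c}~\cite{FHS18} study register hierarchies for online monitors. Our programs have real arithmetic, nondeterminism, unlimited time and repeated access to their inputs. Without differential equations, these resources make a constant number of working registers sufficient~\cite{Michaux89}, so the lower bounds must use transcendence. Lemma~\ref{lem:gap} uses the method of differentials of Ax~\cite{Ax71} and Rosenlicht~\cite{Rosenlicht76}. Using differential transcendence to exclude representations by functions of few variables goes back to Ostrowski~\cite{Ostrowski20}. Bostan, Di Vizio and Raschel~\cite{BDR20} generalize Klazar's theorem, and use asymptotic expansions to transfer differential transcendence in a similar way to Lemma~\ref{lem:bell}.

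\section{Conclusion}\label{sec:conclusion}

With constant time bounds, every nested STL specification of a hybrid program is equivalent to a safety formula whose dimension is linear in the horizon. This growth cannot be improved in general. With terms as bounds, two nested operators suffice to defeat every exact reduction to safety: for a linear program when the reduction has differentially algebraic flows, and for a program with input when it has arbitrary polynomial dynamics. In these settings, equivalence rules for nested \stdl{} must produce more than Boolean combinations of safety and reachability formulas, however many variables they add.

\end{document}
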